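\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dRA}{\delta_{\mathrm{RA}}}
\newcommand{\eDP}{\epsilon_{\mathrm{DP}}}
\newcommand{\dDP}{\delta_{\mathrm{DP}}}
\newcommand{\sDP}{\sigma_{\mathrm{DP}}}
\newcommand{\Agg}{\operatorname{Agg}}

\begin{document}

\title{Robust in the Mean: A Short Proof of Corrected Guarantees for Private, Robust, and Compressed Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia, Jahani-Nezhad, and Bitar state that their federated learning scheme \textsc{RobAJoL} is differentially private, shortens messages from $d$ to $k\ll d$ numbers, and converges under Byzantine attacks essentially as fast as without compression. We show that the convergence part is false, so the theorem cannot be proved as printed. We then give a short proof of a corrected theorem. It contains the privacy and communication claims. It also gives the claimed convergence bounds, with the same learning rates and no larger constants, for every aggregation that has the robustness property on which they were based. A sketch never has that property, but it has it \emph{in the mean} once its column signs are redrawn in every round. The same argument therefore covers the compressed scheme, and compression enters only the fastest-decaying term of each bound. For non-convex losses, a factor of order $d/k$ in that term is unavoidable.
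\end{abstract}

\begin{IEEEkeywords}
federated learning, Byzantine robustness, sketching, differential privacy
\end{IEEEkeywords}

\section{Introduction}

In federated learning (FL)~\cite{mcmahan}, clients train a common model by exchanging updates with a federator. Three demands are placed on these updates: (\emph{a}) \emph{privacy}: they should reveal little about any one sample; (\emph{b}) \emph{robustness}: a minority of forged updates should not derail training; and (\emph{c}) \emph{communication efficiency}: they should be much shorter than the model.

Without compression, the standard defense combines client momentum~\cite{karimireddy} with a robust averaging rule~\cite{fixing}. Allouah et al.~\cite{trilemma} add differential privacy (DP). Their Lyapunov function tracks the loss, the error of the mean momentum, and the top eigenvalue of the covariance matrix of the momenta. Ruan et al.~\cite{ruan} analyze robust momentum under a more general heterogeneity condition.

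Several works combine robustness with shared random projections. Egger et al.~\cite{egger} aggregate zero-order estimates in a random subspace. Gupta et al.~\cite{gupta} use a shared sparsification mask and momentum at the federator. For exact gradients, they show that the compression rate affects only the $1/T$ term. Shestakov et al.~\cite{shestakov} use fresh Johnson--Lindenstrauss (JL) sketches and a trusted reference gradient, and scale the learning rate by a bound on the squared norm of the sketch. Zuo et al.~\cite{zuo} project only to compute aggregation weights.

Xia, Jahani-Nezhad, and Bitar~\cite{xia} address all three demands with the framework \textsc{Fed-DPRoC} and its instance \textsc{RobAJoL}. Their main result is~\cite[Theorem~1]{xia}. Its proof asserts that a JL sketch preserves robust averaging up to a small relative error. It then imports a one-step inequality from~\cite{trilemma} and checks a system of constraints on its coefficients. The privacy argument is also deferred to~\cite{trilemma}.

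In this paper, we show that the assertion about JL sketches is false, and so is the non-convex bound deduced from it (Proposition~\ref{pro:false}). \emph{We therefore do not prove that theorem as printed.} Theorem~\ref{the:main} proves its privacy and communication parts, and proves its convergence bounds under the robustness property from which they were derived. It also gives convergence for the compressed scheme after two changes: fresh column signs and a smaller cap on the learning rate. Remark~\ref{rem:compare} gives the exact comparison.

Two observations make the proof short. First, descent depends to first order only on the \emph{mean} of the update, and a single use of Cauchy--Schwarz shows that this mean is as robust as the uncompressed aggregate. This removes the JL lemma, its distortion parameter, and its failure probability. Second, momentum is an average of past gradients, so its bias is controlled by the mean squared distance to past models. The result is one scalar inequality that serves the strongly convex and non-convex cases, with or without compression. There are no covariance matrices, no constraint system, and no lemmas imported from~\cite{xia,trilemma}. Beyond textbook facts, the proof cites only composition and conversion of R\'enyi DP.

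Several ingredients are borrowed. The schedules and the use of a Lyapunov function come from~\cite{trilemma,xia}. The moving-average view of momentum appears in~\cite{liu}, and the polarized descent inequality in~\cite{page}. Random column signs and limited independence are standard in sketching~\cite{ailon,ams}. Our counterexample is a span argument of the classical kind~\cite{nesterov}. The privacy proof is a condensed form of the mixture and moment expansions in~\cite{abadi,wang,birrell}.

\section{System Model and Preliminaries}

\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The standard basis of $\R^d$ is $e_1,\dots,e_d$. For a real random variable, $\|X\|_r=(\E|X|^r)^{1/r}$.

\subsection{Problem Formulation}

There are $n$ clients, of which $b<n/2$ are malicious. The honest clients form a set $\cH$ of size $h=n-b$. Client $i\in\cH$ holds $\rho$ samples, and $\cL_i(w)$ is the average of a per-sample loss $\ell(w;\cdot)$ over them. The objective $\cL_\cH=\frac1h\sum_{i\in\cH}\cL_i$ is $L$-smooth on $\R^d$ and has a finite infimum $\cL^\star$. For the initial model $w_0$, let $\cL_0=\cL_\cH(w_0)-\cL^\star>0$. Heterogeneity is measured by
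\[
G^2=\sup_w\frac1h\sum_{i\in\cH}\|\nabla\cL_i(w)-\nabla\cL_\cH(w)\|^2<\infty .
\]
This is the supremum of the trace of a covariance matrix. The quantity $G_{\mathrm{cov}}^2$ of~\cite{xia,trilemma} uses the top eigenvalue instead, so $G^2\le dG_{\mathrm{cov}}^2$.

\subsection{Preliminaries}

\begin{definition}[Robust averaging~\cite{fixing,xia}]
A rule $F$ is $(b,\kappa,\dRA)$-robust averaging if, for all vectors $v_1,\dots,v_n$ and every set $I$ of $n-b$ indices,
\[
\|F(v_1,\dots,v_n)-\bar v_I\|^2\le\frac{\kappa}{|I|}\sum_{i\in I}\|v_i-\bar v_I\|^2+\dRA\|\bar v_I\|^2,
\]
where $\bar v_I=\frac1{|I|}\sum_{i\in I}v_i$. If $\dRA=0$, the rule is $(b,\kappa)$-robust averaging.
\end{definition}

\begin{definition}[Differential privacy]
Two datasets are adjacent if they differ by replacing one sample. A mechanism is $(\eDP,\dDP)$-DP if its output laws $P,Q$ on any two adjacent datasets satisfy $P(A)\le e^{\eDP}Q(A)+\dDP$ for all events $A$.
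\end{definition}

\begin{proposition}[R\'enyi composition and conversion~\cite{mironov}]\label{pro:rdp}
Let $\alpha>1$, and let a mechanism make at most $T$ adaptive releases. Suppose that, for all adjacent datasets and all values of the earlier releases, the laws $P,Q$ of the next release satisfy $\E_Q(dP/dQ)^\alpha\le e^{(\alpha-1)\gamma}$. Then every post-processing of the releases is $\big(T\gamma+\frac{\log(1/\dDP)}{\alpha-1},\dDP\big)$-DP for all $0<\dDP<1$.
\end{proposition}

\section{The Framework: \textsc{Fed-DPRoC} and Robustness in the Mean}

We recall the iteration of~\cite{xia}. It starts from $m_{i,0}=0$ and $u_0=0$, so that $w_1=w_0$. Round $t\ge1$ has three steps.
\begin{itemize}
\item \textbf{Noisy gradient.} Honest client $i$ samples $\varrho$ of its points without replacement. It clips their gradients at $w_t$ to norm at most $C$, averages them, and adds $\mathcal N(0,\sDP^2I_d)$ noise. The result is $g_{i,t}$.
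\item \textbf{Momentum.} The client sets $m_{i,t}=\beta_{t-1}m_{i,t-1}+(1-\beta_{t-1})g_{i,t}$.
\item \textbf{Update.} The momenta are compressed, aggregated with the malicious messages, and decompressed to a vector $u_t$. Then $w_{t+1}=w_t-\eta_tu_t$.
\end{itemize}
The output $\tilde w$ is uniform on $w_0,\dots,w_{T-1}$. Our bounds also hold if $w_T$ is included.

\begin{assumption}\label{ass:noise}
Given the earlier rounds, the errors $\xi_{i,t}=g_{i,t}-\nabla\cL_i(w_t)$, $i\in\cH$, are independent and centered, and have second moment at most $s^2$.
\end{assumption}

In~\cite{xia}, per-sample gradients have norm at most $C$ and variance at most $\sigma_{\max}^2$. Clipping is then inactive, and Assumption~\ref{ass:noise} holds with
\[
s^2=\sigma_b^2+d\sDP^2,\qquad \sigma_b^2=2(1-\varrho/\rho)\sigma_{\max}^2/\varrho .
\]
We use the weaker assumption because no strongly convex function on $\R^d$ has a bounded gradient.

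Let $\E_t$ denote expectation given the earlier rounds and the honest gradients of round $t$. Write
\[
\bar m_t=\frac1h\sum_{i\in\cH}m_{i,t},\qquad D_t=\frac1h\sum_{i\in\cH}\|m_{i,t}-\bar m_t\|^2 .
\]

\begin{definition}[Robustness in the mean]\label{def:mean}
Let $\Lambda\ge1$ and $r_t^2=\kappa D_t+\dRA\|\bar m_t\|^2$. The updates are $(\kappa,\dRA,\Lambda)$-robust in the mean if, for all $t$,
\[
\|\E_tu_t-\bar m_t\|^2\le r_t^2
\qquad\text{and}\qquad
\E_t\|u_t\|^2\le2\Lambda\big(\|\bar m_t\|^2+r_t^2\big).
\]
\end{definition}

\begin{example}\label{ex:det}
If $u_t$ is the output of a $(b,\kappa,\dRA)$-robust averaging rule, then $\|u_t-\bar m_t\|^2\le r_t^2$ always. The updates are thus $(\kappa,\dRA,1)$-robust in the mean.
\end{example}

\section{\textsc{RobAJoL}: Correction and Guarantees}

\subsection{Johnson--Lindenstrauss Compression}

\textsc{RobAJoL} uses a count-sketch matrix $R\in\R^{k\times d}$~\cite{kane}. Its rows form $p$ equal blocks. Each column has one entry $\pm1/\sqrt p$ in each block, with independent uniform positions and signs. In particular, \emph{the columns are unit vectors}. Clients send $Rm_{i,t}$, the federator broadcasts the output of a $(b,\kappa)$-robust averaging rule $\Agg$, and the clients multiply it by $R^\top$. The overall rule is
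\[
F_R(v_1,\dots,v_n)=R^\top\Agg(Rv_1,\dots,Rv_n).
\]

According to~\cite[Theorem~1]{xia}, with high probability $F_R$ is $(b,\kappa',\dRA)$-robust averaging. Here $\kappa'=(1+\epsilon_{\mathrm{JL}})^2\kappa$ and $\dRA=\epsilon_{\mathrm{JL}}^2$, where $\epsilon_{\mathrm{JL}}$ is the JL distortion. Two bounds are deduced, using the schedules of Theorem~\ref{the:main} below with $\Lambda=1$. For $\mu$-strongly convex losses and $\dRA\le3/125$, with $a_1=240$, the claim is
\begin{equation}\label{eq:oldsc}
\E[\cL_\cH(w_T)-\cL^\star]\le\frac{4a_1d\kappa'G_{\mathrm{cov}}^2}{\mu}+\frac{2a_1^2L\bar\sigma^2}{\mu^2T}+\frac{2a_1^2L^2\cL_0}{\mu^2T^2}.
\end{equation}
For non-convex losses and $\dRA<1/15$, it is
\begin{equation}\label{eq:oldnc}
\E\|\nabla\cL_\cH(\tilde w)\|^2\le\frac1{c_\star}\left(\frac{27L\cL_0}{T}+36\bar\sigma\sqrt{\frac{2L\cL_0}{T}}+\frac32d\kappa'G_{\mathrm{cov}}^2\right),
\end{equation}
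where $c_\star=\frac12-2\eta L-\frac14(1+\eta L)\beta^2-2\dRA(1+\eta L)(1+\beta^2/8)>0$. The noise level used in the appendix of~\cite{xia} is
\begin{equation}\label{eq:oldsigma}
\bar\sigma^2=\frac{s^2}{h}+4d\kappa'\Big(\sigma_b^2+36\sDP^2\big(1+\tfrac dh\big)\Big).
\end{equation}
The main text of~\cite{xia} prints $4\kappa$ for $4d\kappa'$. With that smaller value, \eqref{eq:oldnc} fails even without compression (Remark~\ref{rem:readings}), so we compare with \eqref{eq:oldsigma}.

\begin{proposition}\label{pro:false}
Let $k<d$.
\begin{enumerate}
\item For no $R\in\R^{k\times d}$ is $F_R$ a $(b,\kappa',\dRA)$-robust averaging rule with $\dRA<1$.
\item Let the sketches used in the different rounds have any joint law that does not depend on the data. There is an instance satisfying the assumptions of~\cite{xia}, with $L=1$, $\cL_0=1/2$, $G=0$, and arbitrarily small $\bar\sigma$, on which every schedule gives
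\[
\E\|\nabla\cL_\cH(\tilde w)\|^2\ge1-kT/d .
\]
If one sketch is used throughout, the lower bound is $1-k/d$ for all $T$.
\item Bound \eqref{eq:oldnc} fails for $T=100$ whenever $d\ge200k$. With one sketch, it fails for all $T\ge49d/(d-k)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:false}. The error lies in~\cite[Lemma~1]{xia}, where the JL inequality for a finite set is applied to all of $\R^d$. In fact $\|R^\top R-I_d\|\ge1$, and $\|R\|^2\ge\operatorname{tr}(RR^\top)/k=d/k$.

\subsection{Robust Averaging and Compatibility in the Mean}

We keep the matrix $R$ and refresh only its column signs. Label the columns by distinct strings $x_1,\dots,x_d$ of $\lceil\log_2d\rceil$ bits. At the start of round $t$, the federator draws and broadcasts a fresh uniform string $\omega_t$ of that length. All parties replace $R$ by
\[
R_t=R\operatorname{diag}\big((-1)^{\langle\omega_t,x_1\rangle},\dots,(-1)^{\langle\omega_t,x_d\rangle}\big).
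\]
We call this scheme \emph{refreshed} \textsc{RobAJoL}. The malicious messages may depend on $R_t$ and on all honest momenta.

\begin{lemma}\label{lem:sketch}
For every $R$ with unit columns and every $(b,\kappa)$-robust averaging rule, the updates of refreshed \textsc{RobAJoL} are $(\kappa,0,\|R\|^2)$-robust in the mean.
\end{lemma}

\begin{proof}
Distinct signs are uncorrelated, so $\E_tR_t^\top R_t=I_d$. Write $u_t=R_t^\top(R_t\bar m_t+e)$, where $e\in\R^k$ is the aggregation error. Then
\[
\E_t\|e\|^2\le\frac\kappa h\sum_{i\in\cH}\E_t\|R_t(m_{i,t}-\bar m_t)\|^2=\kappa D_t .
\]
For every unit vector $x$, Cauchy--Schwarz gives
\[
\langle x,\E_tu_t-\bar m_t\rangle=\E_t\langle R_tx,e\rangle\le\big(\E_t\|R_tx\|^2\,\E_t\|e\|^2\big)^{1/2}\le\sqrt{\kappa D_t}.
\]
Finally, take $\E_t$ in $\|u_t\|^2\le2\|R\|^2(\|R_t\bar m_t\|^2+\|e\|^2)$.
\end{proof}

\begin{remark}
With one block and evenly filled rows, $\|R\|^2=\lceil d/k\rceil$. For the random count sketch, $\E\|R\|^2\le2d/k+\log k$. Indeed, independent positive semidefinite $k\times k$ matrices $X_l$ of norm at most $1$ satisfy $\E\|\sum_lX_l\|\le(e-1)\|\sum_l\E X_l\|+\log k$~\cite[Theorem~5.1.1]{tropp}. Apply this to $X_l=(Re_l)(Re_l)^\top$, whose mean is $I_k/k$.
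\end{remark}

\subsection{Theoretical Guarantees}

Fix any $\bar\sigma>0$ with $\bar\sigma^2\ge(1/h+\kappa)s^2$. Define the momentum weights
\[
\pi_{t,0}=\beta_0\cdots\beta_{t-1},\qquad \pi_{t,j}=(1-\beta_{j-1})\beta_j\cdots\beta_{t-1}\quad(1\le j\le t).
\]
They sum to $1$, and $m_{i,t}=\sum_{j=1}^t\pi_{t,j}g_{i,j}$. We measure the staleness and the noise of this average by
\[
S_t=\sum_{j=0}^t\pi_{t,j}\|w_t-w_j\|^2,\qquad
N_t=2L\cL_0\,\pi_{t,0}^2+\bar\sigma^2\sum_{j=1}^t\pi_{t,j}^2 .
\]
The sequence $N_t$ is deterministic. Our potential is
\[
\Psi_t=\E\Big[\cL_\cH(w_t)-\cL^\star+\frac L2S_t\Big]+\frac{N_t}{2L},\qquad \Psi_0=2\cL_0 .
\]

\begin{proposition}\label{pro:step}
Let Assumption~\ref{ass:noise} hold, and let the updates be $(\kappa,\dRA,\Lambda)$-robust in the mean with $\dRA\le1/15$. If $0<\eta_t\le1/(24\Lambda L)$ and $\beta_t=1-24L\eta_t$ for all $t$, then
\begin{equation}\label{eq:step}
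\frac2{\eta_t}(\Psi_{t+1}-\Psi_t)\le-\E\big[\|\nabla\cL_\cH(w_t)\|^2+L^2S_t+4N_t\big]+3\kappa G^2+576L\eta_t\bar\sigma^2 .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:step}.

\begin{theorem}\label{the:main}
Consider $n$ clients, of which $b<n/2$ are malicious.
\begin{enumerate}
\item \textbf{Differential Privacy}: Let $\eDP>0$ and $0<\dDP<1$. Put $q=\varrho/\rho$, $\lambda=\max\{\eDP,\log(1/\dDP)\}$, and $\alpha=3\lambda/\eDP$. Suppose that
\[
q\le\frac{e^{-\alpha/100}}{3\alpha}
\qquad\text{and}\qquad
\sDP\ge10\cdot\frac{2C}{\varrho}\max\Big\{1,\frac{q\sqrt{T\lambda}}{\eDP}\Big\}.
\]
Then, for any fixed schedule, the transcript of \textsc{RobAJoL}, refreshed or not, is $(\eDP,\dDP)$-DP for each honest client.

\item \textbf{Convergence}: Let Assumption~\ref{ass:noise} hold and let $\beta_t=1-24L\eta_t$. Suppose that the updates come from either
\begin{itemize}
\item[(a)] any $(b,\kappa,\dRA)$-robust averaging rule with $\dRA\le1/15$, in which case put $\Lambda=1$; or
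\item[(b)] refreshed \textsc{RobAJoL} with a $(b,\kappa)$-robust averaging rule, in which case put $\Lambda=\|R\|^2$.
\end{itemize}
\emph{Strongly convex}: If $\cL_\cH$ is $\mu$-strongly convex and $\eta_t=\frac{10}{\mu(t+a_1\Lambda L/\mu)}$ with $a_1=240$, then
\begin{equation}\label{eq:sc}
\E[\cL_\cH(w_T)-\cL^\star]\le\frac{3\kappa G^2}{2\mu}+\frac{3200L\bar\sigma^2}{\mu^2T}+\frac{2a_1^2\Lambda^2L^2\cL_0}{\mu^2T^2}.
\end{equation}
\emph{Non-convex}: If $\eta_t=\eta=\min\big\{\frac1{24\Lambda L},\eta_\star\big\}$ with $\eta_\star=\frac1{8\bar\sigma}\sqrt{\frac{\cL_0}{8LT}}$, then
\begin{equation}\label{eq:nc}
\E\|\nabla\cL_\cH(\tilde w)\|^2\le\frac{(96\Lambda-46)L\cL_0}{T}+82\bar\sigma\sqrt{\frac{2L\cL_0}{T}}+3\kappa G^2 .
\end{equation}
The first term may be dropped when $\eta=\eta_\star$.

\item \textbf{Communication Efficiency}: In each round of \textsc{RobAJoL}, a client sends $k$ numbers and receives $k$ numbers. Refreshing adds $\lceil\log_2d\rceil$ bits, the size of one coordinate index, to the broadcast.
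\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}[Comparison with the original statement]\label{rem:compare}
\leavevmode
\begin{enumerate}
\item The privacy claim of~\cite{xia} has an unspecified constant $\chi$ in place of $10$, has $\log(1/\dDP)$ in place of $\lambda$, and asks for a sufficiently small batch. Part~1 proves it for all $T$, with $\chi=10$ if $\eDP\le\log(1/\dDP)$. For larger $\eDP$, take $\chi=10\sqrt{\eDP/\log(1/\dDP)}$, or keep $\chi=10$ and also require $q^2T\le\eDP$.

\item Case (a), applied with $\kappa'$, implies \eqref{eq:oldsc} and \eqref{eq:oldnc} with the same schedules. Indeed, \eqref{eq:oldsigma} is an admissible $\bar\sigma^2$, and $G^2\le dG_{\mathrm{cov}}^2$. Moreover,
\[
c_\star\le\frac12-\frac{1-\beta}{12}-\frac{\beta^2}4\le\frac{61}{144}<\frac37 .
\]
The coefficients in \eqref{eq:oldnc} therefore exceed $63$, $84$, and $3.5$, while ours are $50$, $82$, and $3$. In the strongly convex case, the allowed $\dRA$ grows from $3/125$ to $1/15$.

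\item Case (b) replaces the false claim about $F_R$. Once $T\ge\frac98\Lambda^2L\cL_0/\bar\sigma^2$, we have $\eta=\eta_\star$. The refreshed scheme then satisfies \eqref{eq:oldnc} itself, with the original learning rate.

\item The factor $\Lambda$ cannot be removed from \eqref{eq:nc}. For $d\ge2k$, Proposition~\ref{pro:false} with $T=\lfloor d/(2k)\rfloor$ shows that the coefficient of $L\cL_0/T$ must be at least $\lfloor d/(2k)\rfloor$. It also shows that the sketch must change between rounds.
\end{enumerate}
\end{remark}

\section{Conclusion}

A linear sketch cannot preserve robust averaging, and the convergence theorem of~\cite{xia} fails for this reason. Fresh column signs preserve robustness in the mean, with no loss in the robustness coefficient. One descent inequality then gives the intended error floor and noise term, and confines the cost of compression to the transient term.

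\appendices

\section{Proof of Proposition~\ref{pro:false}}\label{app:false}

\emph{1)} Let every input equal a nonzero $v\in\ker R$. Robust averaging forces $\Agg(0,\dots,0)=0$, so $F_R$ returns $0$. The required inequality becomes $\|v\|^2\le\dRA\|v\|^2$.

\emph{2)} Take $w_0=0$. All of $w_0,\dots,w_T$ lie in the sum $U$ of the row spaces of the sketches. We have $\dim U\le kT$, and $\dim U\le k$ for a single sketch. Since $\sum_l\operatorname{dist}(e_l,U)^2=d-\dim U$, some fixed $l$ satisfies
\[
\E\operatorname{dist}(e_l,U)^2\ge1-\E[\dim U]/d .
\]
Let $\phi(x)=\|x\|^2/2$ for $\|x\|\le1$, and $\phi(x)=\|x\|-1/2$ otherwise. Give every client equally many samples $y=1$ and $y=-1$, with the nonnegative loss
\[
\ell(w;y)=\phi(w-e_l)+y\langle e_1,w\rangle+2 .
\]
Per-sample gradients have norm at most $C=2$ and variance exactly $1$. Also $\cL_\cH(w)=\phi(w-e_l)+2$, so $L=1$, $\cL_0=1/2$, and $G=G_{\mathrm{cov}}=0$. For $w\in U$,
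\[
\|\nabla\cL_\cH(w)\|=\min\{1,\|w-e_l\|\}\ge\operatorname{dist}(e_l,U),
\]
which gives the lower bounds. Now let $\varrho\to\infty$ with $\sDP$ proportional to $1/\varrho$, as the privacy condition permits when $\rho/\varrho$ is large. Then $\bar\sigma\to0$.

\emph{3)} For small $\bar\sigma$, the schedule of~\cite{xia} is $\eta=1/24$ and $\beta=0$. Hence $c_\star=\frac5{12}-\frac{25}{12}\dRA>\frac5{18}$, and the right side of \eqref{eq:oldnc} tends to a limit of at most $48.6/T$. In both stated cases, this is below the lower bound in 2). \hfill$\square$

Discarding a failure event does not restore the claim. The variable $1-\|\nabla\cL_\cH(\tilde w)\|^2$ is nonnegative, so conditioning on an event of probability at least $1/2$ at most doubles its mean.

\begin{remark}[Two readings that fail]\label{rem:readings}
The same instance, with $l=1$, settles two ambiguities in~\cite{xia}.

\emph{The value of $\bar\sigma$.} Take $b=0$, $T=100$, and no compression. Use the $(0,1)$-robust averaging rule $u_t=\bar m_t+\sqrt{D_t}\,e_1$. Let $n=d=\varrho\to\infty$ with $\sDP^2=16/d$. The main-text value of $\bar\sigma$ tends to $0$, so eventually $\beta=0$. In probability, $D_t\to16$ and $\|\bar m_t-\nabla\cL_\cH(w_t)\|\to0$ for $t\ge1$. Thus, with probability tending to $1$, all iterates satisfy $\langle e_1,w_t\rangle\le0$ and have gradient norm $1$. The right side of \eqref{eq:oldnc}, however, is eventually below $1/2$.

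\emph{The privacy constants.} The constant $\chi$ and the threshold on $q$ cannot both be absolute. Fix $\varrho$, $\rho$, $R$, and $\sDP=2\chi C/\varrho$, and flip one label. The federator can undo the momentum and subtract $R\nabla\phi(w_t-e_1)$. This leaves i.i.d.\ sub-Gaussian observations whose mean depends on that label, so a test has both error probabilities $e^{-\Omega(T)}$. For large $T$ this contradicts $(q\sqrt T,1/e)$-DP, although these parameters satisfy the noise condition of~\cite{xia}.
\end{remark}

\section{Proof of Proposition~\ref{pro:step}}\label{app:step}

Write $\nabla_j=\nabla\cL_\cH(w_j)$, $\bar\xi_j=\frac1h\sum_{i\in\cH}\xi_{i,j}$, and $V_t=\sum_{j=1}^t\pi_{t,j}^2$.

\emph{(i) The momenta.} We have
\[
\bar m_t-\nabla_t=\sum_{j=0}^t\pi_{t,j}(\nabla_j-\nabla_t)+\nu_t,
\qquad
\nu_t=\sum_{j=1}^t\pi_{t,j}\bar\xi_j-\pi_{t,0}\nabla_0 .
\]
By smoothness and Jensen's inequality,
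\begin{equation}\label{eq:lag}
\|\bar m_t-\nabla_t\|\le L\sqrt{S_t}+\|\nu_t\| .
\end{equation}
The $\xi_{i,j}$ are centered and mutually uncorrelated, and $\|\nabla_0\|^2\le2L\cL_0$. Hence $\E\|\nu_t\|^2\le2L\cL_0\pi_{t,0}^2+s^2V_t/h$. Similarly,
\[
m_{i,t}-\bar m_t=\sum_{j=1}^t\pi_{t,j}\big(\nabla\cL_i(w_j)-\nabla_j\big)+\sum_{j=1}^t\pi_{t,j}(\xi_{i,j}-\bar\xi_j).
\]
Averaged over $i\in\cH$, the two sums have second moments at most $G^2$ and $s^2V_t$. Since $\|x+y\|^2\le\frac65\|x\|^2+6\|y\|^2$, we get $\E D_t\le\frac65G^2+6s^2V_t$. Together, the two estimates give
\begin{equation}\label{eq:noise}
\E\Big[\tfrac52\kappa D_t+20\|\nu_t\|^2\Big]\le3\kappa G^2+20N_t .
\end{equation}

\emph{(ii) The three increments.} Write $\eta=\eta_t$, $\bar u=\E_tu_t$, and $M=\|\bar m_t\|^2+r_t^2$. Definition~\ref{def:mean} and $\eta\le1/(24\Lambda L)$ give
\[
\|\bar u\|^2\le2M,\qquad L\eta\,\E_t\|u_t\|^2\le M/12 .
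\]
By smoothness and polarization,
\begin{align}
\frac2\eta\E_t\big[\cL_\cH(w_{t+1})-\cL_\cH(w_t)\big]
&\le-2\langle\nabla_t,\bar u\rangle+L\eta\,\E_t\|u_t\|^2\notag\\
&\le-\|\nabla_t\|^2-\|\bar u\|^2+\|\bar u-\nabla_t\|^2+\frac M{12}.\label{eq:loss}
\end{align}
Next, $S_{t+1}=\beta_t\sum_{j=0}^t\pi_{t,j}\|w_t-w_j-\eta u_t\|^2$. For $x=w_t-w_j$, expanding the square and applying Young's inequality to $2\eta\langle x,\bar u\rangle$ gives
\[
\E_t\|x-\eta u_t\|^2\le(1+12L\eta)\|x\|^2+\frac{\eta}{12L}\|\bar u\|^2+\eta^2\E_t\|u_t\|^2\le(1+12L\eta)\|x\|^2+\frac{\eta M}{4L}.
\]
Since $\beta_t(1+12L\eta)\le1-12L\eta$, it follows that
\begin{equation}\label{eq:S}
\frac L\eta\E_t[S_{t+1}-S_t]\le-12L^2S_t+\frac M4 .
\end{equation}
Finally, $N_{t+1}=\beta_t^2N_t+(1-\beta_t)^2\bar\sigma^2$ and $\beta_t^2\le\beta_t$, so
\begin{equation}\label{eq:N}
\frac{N_{t+1}-N_t}{L\eta}\le-24N_t+576L\eta\bar\sigma^2 .
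\end{equation}

\emph{(iii) Summation.} From $\|\bar u-\bar m_t\|\le r_t$ we get $\|\bar u\|^2\ge\frac12\|\bar m_t\|^2-r_t^2$. By \eqref{eq:lag} and Cauchy--Schwarz with $\frac67+\frac1{11}+\frac1{20}<1$,
\[
\|\bar u-\nabla_t\|^2\le\big(r_t+L\sqrt{S_t}+\|\nu_t\|\big)^2\le\tfrac76r_t^2+11L^2S_t+20\|\nu_t\|^2 .
\]
The right sides of \eqref{eq:loss} and \eqref{eq:S} therefore sum to at most
\[
-\|\nabla_t\|^2-L^2S_t+20\|\nu_t\|^2+\tfrac52r_t^2-\tfrac16\|\bar m_t\|^2 .
\]
Because $\dRA\le1/15$, the last two terms total at most $\frac52\kappa D_t$. Take expectations, apply \eqref{eq:noise}, and add \eqref{eq:N}. This gives \eqref{eq:step}. \hfill$\square$

\section{Proof of Theorem~\ref{the:main}}\label{app:main}

\noindent\textbf{Privacy.} Fix an honest client $i$, and fix the data and randomness of all other parties. The transcript is then a function of the $g_{i,t}$, and the earlier ones determine $w_t$. By Proposition~\ref{pro:rdp}, it suffices to bound one moment for one round. Put $z=\varrho\sDP/(2C)\ge10$, and note that $\alpha\ge3$ and $q\le1/2$.

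Consider two adjacent datasets. Draw a uniform batch that avoids the differing sample, and mark a uniform element of it. With probability $q$, replace the marked element by the differing sample. The resulting batch is uniform. We also release the initial batch and the mark. Their law does not depend on the data, so it suffices to bound the moment conditionally on them. The two laws of $g_{i,t}$ are then
\[
P=(1-q)P_0+qP_1,\qquad Q=(1-q)P_0+qP_2 ,
\]
where the $P_j$ are Gaussians with covariance $\sDP^2I_d$ and means at most $2C/\varrho$ apart.

Let $X=dP_1/dP_0$ and $Y=dP_2/dP_0$, and take all norms under $P_0$. Each of $X,Y$ has the form $e^{aZ-a^2/2}$ with $Z$ standard normal and $0\le a\le1/z$. Its $r$th moment is $\theta^{r(r-1)/2}$, where $\theta=e^{a^2}$. Since $a^2\le1/100$, its fourth central moment is
\[
\theta^6-4\theta^3+6\theta-3=(\theta-1)^2(\theta^4+2\theta^3+3\theta^2-3)\le4a^4 .
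\]
Minkowski's inequality and the condition on $q$ now give
\[
\|X-Y\|_4^2\le\frac8{z^2},\qquad
\|1+2qX\|_{2\alpha}^{\alpha}\le\exp\big(2\alpha qe^{\alpha/100}\big)\le e^{2/3}<2 .
\]
The ratio $W=dP/dQ$ satisfies $W-1=\frac{q(X-Y)}{1-q+qY}$, $W\le1+2qX$, and $\E_QW=1$. Taylor's theorem at $W=1$, followed by Cauchy--Schwarz, yields
\begin{align*}
\E_QW^\alpha
&\le1+\tfrac{\alpha(\alpha-1)}2\,\E_Q\big[(W-1)^2\max\{1,W\}^{\alpha-2}\big]\\
&\le1+\alpha(\alpha-1)q^2\,\E_{P_0}\big[(X-Y)^2(1+2qX)^\alpha\big]\\
&\le1+16\alpha(\alpha-1)q^2/z^2 .
\end{align*}
Thus Proposition~\ref{pro:rdp} applies with $\gamma=16\alpha q^2/z^2$. The noise condition gives $T\gamma\le0.48\,\eDP$. Since $\alpha-1\ge2\lambda/\eDP$, we also have $\log(1/\dDP)/(\alpha-1)\le\eDP/2$. The two terms sum to less than $\eDP$.

\medskip
\noindent\textbf{Convergence.} By Example~\ref{ex:det} in case (a) and Lemma~\ref{lem:sketch} in case (b), Proposition~\ref{pro:step} applies to both schedules.

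\emph{Strongly convex.} We have $\|\nabla_t\|^2\ge2\mu(\cL_\cH(w_t)-\cL^\star)$ and $\mu\le L$, so the expectation in \eqref{eq:step} is at least $2\mu\Psi_t$. Put $t_0=a_1\Lambda L/\mu$, $\tau=t+t_0$, $K=3200L\bar\sigma^2/\mu^2$, and $y_t=\Psi_t-3\kappa G^2/(2\mu)$. Then \eqref{eq:step} gives
\[
y_{t+1}\le\Big(1-\frac{10}\tau\Big)y_t+\frac{9K}{\tau^2},\qquad y_0\le2\cL_0 .
\]
Since $\frac1\tau-\frac1{\tau^2}\le\frac1{\tau+1}$ and $0\le1-\frac{10}\tau\le\frac{\tau^2}{(\tau+1)^2}$, induction shows that $y_t\le K/\tau+2\cL_0t_0^2/\tau^2$. Taking $t=T$ proves \eqref{eq:sc}.

\emph{Non-convex.} At $t=0$ the model does not move, so only $N_t$ changes. By \eqref{eq:N}, $N_0=2L\cL_0$, and $\|\nabla_0\|^2\le2L\cL_0$,
\[
\frac2\eta(\Psi_1-\Psi_0)\le-\|\nabla_0\|^2-46L\cL_0+576L\eta\bar\sigma^2 .
\]
Add \eqref{eq:step} for $1\le t<T$, and use $\Psi_0=2\cL_0$ and $\Psi_T\ge0$:
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla_t\|^2\le\Big(\frac4\eta-46L\Big)\frac{\cL_0}T+576L\eta\bar\sigma^2+3\kappa G^2 .
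\]
The bracket is positive, so summing one more step gives the same bound for the average over $0\le t\le T$. Now use $1/\eta\le24\Lambda L+1/\eta_\star$ and $\eta\le\eta_\star$, together with
\[
\frac{4\cL_0}{\eta_\star T}+576L\eta_\star\bar\sigma^2=(64+18)\,\bar\sigma\sqrt{\frac{2L\cL_0}T}.
\]
This proves \eqref{eq:nc}. If $\eta=\eta_\star$, the term $24\Lambda L$ is not needed.

\medskip
\noindent\textbf{Communication.} The only messages are the compressed momenta, their aggregate in $\R^k$, and, with refreshing, the string $\omega_t$. \hfill$\square$

\end{document}
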